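# Short Proofs for Online Dense Subgraph Discovery via Blurred-Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In *densest subgraph bandits*, a learner looks for a dense part of a graph while seeing only noisy totals of edge weights. The main theorem of Kuroki, Miyauchi, Honda, and Sugiyama (ICML 2020) bounds the sample complexity of their algorithm DS-Lin in two regimes of the regularization parameter. We give a short, self-contained proof of one explicit bound that holds for every value of the parameter. It yields both original bounds, with smaller coefficients of $\log(1/\delta)$. We state three conventions on which the original proof relies, and show that the theorem is false without any one of them. We also shorten the analysis of their fixed-budget algorithm DS-SR and remove a factor exponential in the number of vertices.

## 1. Introduction

The *densest subgraph problem* asks for a vertex set with the largest induced edge weight per vertex. When the weights are known, it has polynomial-time exact algorithms (Goldberg, 1984; Charikar, 2000). Miyauchi and Takeda (2018) considered weights that must be learned by sampling edges one at a time.

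Kuroki et al. (2020a), henceforth KMHS, introduced *blurred-graph feedback*, in which a query reveals only a noisy sum over a set of edges. Their main result (Theorem 1 there) concerns the fixed-confidence algorithm DS-Lin. Its proof converts a confidence ellipsoid into a coordinatewise bound and applies a perturbation lemma for densities. It then passes to the limiting design matrix. Finally, following Xu et al. (2018), it solves an implicit inequality in two separate cases, one of which needs an auxiliary stopping time and a quadratic inequality. Their second result concerns the fixed-budget algorithm DS-SR, and is proved by a union bound over all vertex sets and all sample sizes.

None of these steps is needed. Our contributions are as follows.

1\) We prove the main theorem in a sharper form (Theorem 1 and Corollary 1). Each density is a linear functional of the weights with coefficients in $[0,1/2]$, so the ellipsoid controls differences of densities directly. A counting argument replaces the limit, and a one-line estimate of a logarithm replaces both cases.

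2\) We prove the second theorem with a union bound over $4m$ events, where $m$ is the number of edges (Theorem 2). The only probabilistic result quoted in the proofs of Theorems 1 and 2 is Ville's inequality.

3\) We determine how the main theorem must be read. KMHS treat the noise of a whole query as $\sqrt{\deg_{\max}}R$-sub-Gaussian. Their $O$-notation also omits a start-up cost, and omits the regularization parameter inside a logarithm. We make the same noise assumption and display both omitted quantities. Without any one of these three conventions, the printed statement is false (Appendix F).

Appendix A reviews related work and credits the ideas we borrow.

## 2. Problem Statement

### 2.1 Densest subgraph problem

Let $G=(V,E)$ have $n$ vertices, $m\ge1$ edges, maximum degree $d=\deg_{\max}$, and weights $w\in\mathbb R_{>0}^E$. All vertex sets below are nonempty. For $S\subseteq V$, let $\chi_S\in\{0,1\}^E$ indicate the edges with both ends in $S$, and put $y_S=\chi_S/|S|$. The *density* of $S$ is $f_w(S)=y_S^\top w$. A set that contains an edge has at least two vertices, so

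$$y_S\in[0,1/2]^E. \tag{1}$$

Fix a maximizer $S^*$ of $f_w$, and let $\Delta_{\min}=\min_{S\ne S^*}\bigl(f_w(S^*)-f_w(S)\bigr)$.

### 2.2 Densest subgraph bandits

The learner knows $G$ but not $w$. In round $i$ it selects an edge set with indicator vector $x_i$ and observes $r_i=x_i^\top w+\eta_i$. We say that the queries have *noise level* $\sigma>0$ if

$$\mathbb E\bigl[e^{h\eta_i}\,\big|\,x_1,r_1,\dots,x_{i-1},r_{i-1},x_i\bigr]\le e^{\sigma^2h^2/2}\qquad\text{for all } i\ge1,\ h\in\mathbb R .$$

For example, if each query sums at most $s$ fresh, independent $R$-sub-Gaussian edge weights, the noise level is $\sqrt sR$.

**Problem 1 (fixed confidence).** Only the vectors $\chi_S$ with $S$ in a given family $\mathcal S$ may be queried, and each member of $\mathcal S$ has at least three vertices. Given $\epsilon>0$ and $\delta\in(0,1)$, use few queries to return a set of density at least $f_w(S^*)-\epsilon$ with probability at least $1-\delta$.

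**Problem 2 (fixed budget).** Every edge set may be queried. Return a set of large density after at most $T$ queries.

## 3. Algorithm for Problem 1

We recall the algorithm of KMHS and then state its guarantee.

### 3.1 DS-Lin algorithm

**Allocation.** The algorithm receives a distribution $p$ on $\mathcal S$ for which $\Lambda_p=\sum_Sp(S)\chi_S\chi_S^\top$ is invertible. Let $N=|\mathrm{supp}(p)|$, so that $N\ge m$. Let $T_t(S)$ count the queries to $S$ in the first $t$ rounds. Round $t+1$ queries a set in the support that minimizes $T_t(S)/p(S)$, with ties broken by any fixed rule.

**Least-squares estimator.** For a parameter $\lambda>0$, put

$$A_t=\lambda I+\sum_{i\le t}x_ix_i^\top,\qquad \widetilde w_t=A_t^{-1}\sum_{i\le t}r_ix_i,\qquad \widehat w_t(e)=\max\{\widetilde w_t(e),0\}.$$

Let $\widehat S_t$ maximize $f_{\widehat w_t}$. The empirical gap is

$$\widehat\Delta_t=f_{\widehat w_t}(\widehat S_t)-\max_{S\ne\widehat S_t}f_{\widehat w_t}(S)\ \ge 0.$$

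**Confidence bounds.** Write $\|x\|_B=\sqrt{x^\top Bx}$. Given $L\ge\|w\|_2$, define

$$C_t=\sigma\sqrt{2\log\frac1\delta+\log\frac{\det A_t}{\lambda^m}}+\sqrt\lambda L,\qquad M_t=\max_{x\in[-1,1]^E}\|x\|_{A_t^{-1}}.$$

KMHS take $\sigma=\sqrt dR$. The algorithm computes a number $Z_t$ with $\alpha M_t\le Z_t\le M_t$. KMHS obtain $\alpha=\sqrt{4/7}$ from the method of Ye (1999). We allow any $\alpha\in[4/7,1]$.

**Stopping condition.** After $m$ initial rounds, the algorithm returns $\widehat S_t$ as soon as

$$\widehat\Delta_t+\epsilon\ \ge\ C_t\|y_{\widehat S_t}\|_{A_t^{-1}}+\frac{C_tZ_t}{2\alpha}. \tag{2}$$

These definitions follow the text and proofs of KMHS. Their pseudocode differs in two evident misprints: it repeats the factor $C_t$ inside $Z_t$, and it omits the initial updates of $A_t$.

### 3.2 Sample complexity

Let $\rho=\max_{x\in[-1,1]^E}\|x\|^2_{\Lambda_p^{-1}}$ and $\log_+u=\max\{\log u,0\}$.

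**Theorem 1.** *Suppose the queries have noise level $\sigma$, and put $K=23\rho/(\Delta_{\min}+\epsilon)^2$. For every $\lambda>0$, with probability at least $1-\delta$, DS-Lin returns a set of density at least $f_w(S^*)-\epsilon$, and its number of queries satisfies*

$$\tau\le 2N+1+K\left(2\sigma^2\log\frac1\delta+\lambda L^2+m\sigma^2\log_+\frac{Km\sigma^2}{\lambda}\right). \tag{3}$$

The proof is in Appendices B and C. KMHS use the quantity $H_\epsilon=(\rho+\epsilon)/(\Delta_{\min}+\epsilon)^2$. Since $K\le23H_\epsilon$, their two regimes follow by substitution.

**Corollary 1.** *Let $\sigma=\sqrt dR$. On the event of Theorem 1, the following hold.*

*(i) If $\lambda>4m(\sqrt m+\sqrt2)^2dR^2H_\epsilon$, then*

$$\tau\le2N+1+23\left(2dR^2\log\frac1\delta+\lambda L^2\right)H_\epsilon .$$

*(ii) If $\lambda\le (dR^2/L^2)\log(1/\delta)$, then*

$$\tau\le2N+1+69\,dR^2H_\epsilon\log\frac1\delta+23\,mdR^2H_\epsilon\log_+\left(\frac{23R}{\lambda}\cdot dRmH_\epsilon\right).$$

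*Proof.* In (i), the $\log_+$ term of (3) vanishes, because $4(\sqrt m+\sqrt2)^2\ge4(1+\sqrt2)^2>23$. In (ii), use $\lambda L^2\le\sigma^2\log(1/\delta)$. ∎

The bounds stated by KMHS in these regimes are, respectively,

$$O\Bigl(\bigl(d^2R^2\log\tfrac1\delta+\lambda L^2\bigr)H_\epsilon\Bigr)\quad\text{and}\quad O\Bigl(mdR^2H_\epsilon\bigl[\log\tfrac1\delta+\log\bigl(dRmH_\epsilon\log\tfrac1\delta\bigr)\bigr]\Bigr).$$

Corollary 1 reduces the coefficient of $\log(1/\delta)$ by a factor of order $d$ in the first regime and of order $m$ in the second. It also displays what the $O$-notation suppresses. The term $2N+1$ replaces their assumption that $t$ is sufficiently large. The dependence on $\lambda$ inside the logarithm is present in their proof until its final step.

Our proof closes two gaps in the original argument as well. That argument does not account for the truncation of $\widetilde w_t$ at zero. In regime (i), it also drops a factor of order $m$, introduced by the perturbation lemma, between two consecutive displays. Lemma 2 below handles the truncation and never introduces this factor.

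## 4. Algorithm for Problem 2

### 4.1 DS-SR algorithm

KMHS built DS-SR from successive rejects (Audibert et al., 2010) and greedy peeling (Charikar, 2000).

**Notation.** Put $T_0=\sum_{i=1}^{n+1}i$ and $\ell=\sum_{i=1}^{n-1}1/i$. For $t=1,\dots,n-1$, let

$$\widetilde T_t=\left\lceil\frac{T-T_0}{\ell(n-t)}\right\rceil,\qquad k_t=\left\lceil\frac{\widetilde T_t}{2(n-t+1)}\right\rceil .$$

We assume $T>T_0$, so that $1\le k_1\le\dots\le k_{n-1}$. (KMHS write $T>m$, but for $T\le T_0$ the sample sizes are not positive and the algorithm is undefined.) The *star* of $v$ in $U$ is the set of edges joining $v$ to $U$. Its total weight is $\deg_U(v)$.

**Procedure.** Start with $U_1=V$. Phase $t=1,\dots,n-1$ has two steps.

1. For each $v\in U_t$, let $\widehat{\deg}_t(v)$ be the mean of $k_t$ observations of its star in $U_t$, or $0$ if that star is empty. If the star is unchanged from the previous phase, keep the old observations and add $k_t-k_{t-1}$ new ones. Otherwise take $k_t$ new ones.
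2. Record $\widehat f(U_t)=\sum_{v\in U_t}\widehat{\deg}_t(v)/(2|U_t|)$. Delete a vertex minimizing $\widehat{\deg}_t$ to obtain $U_{t+1}$.

The output $S_{\tt OUT}$ maximizes $\widehat f$ among $U_1,\dots,U_{n-1}$.

### 4.2 Upper bound on the probability of error

A star has at most $d$ edges. Independent $R$-sub-Gaussian edge weights therefore give these queries noise level $\sqrt dR$.

**Theorem 2.** *Suppose the queries have noise level $\sqrt dR$. Then DS-SR makes at most $T$ queries, and*

$$\Pr\left[f_w(S_{\tt OUT})<\frac{f_w(S^*)}2-\epsilon\right]\le4m\exp\left(-\frac{k_1\epsilon^2}{2dR^2}\right).$$

The proof is in Appendices D and E.

To compare with KMHS, put $a=\epsilon^2/(2dR^2)$ and $k'=(T-T_0)/(2n^2\ell)$. Their bound is $(n+1)^32^na^{-1}e^{-k'a}$. We have $k'\le(1-1/n)k_1\le k_1-1/n$ and $e^{-a/n}\le n/a$. Hence

$$4me^{-k_1a}\le4mn\,a^{-1}e^{-k'a}\le2n^3a^{-1}e^{-k'a}.$$

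Thus Theorem 2 implies their bound for every $\epsilon$ and $R$, and improves it by a factor of at least $2^{n-1}$.

## 5. Conclusion

Both guarantees for densest subgraph bandits follow from one exponential supermartingale. For DS-Lin, the remaining graph-theoretic input is (1), and one inequality covers every regularization parameter. For DS-SR, the saving comes from the fact that the star of a vertex only shrinks, so the algorithm maintains at most $2m$ running averages.

# Supplementary Material

## A. Related work

The closest work is KMHS, to whom both algorithms are due. Kuroki et al. (2021) survey this line of research, and Du et al. (2021) treat more general feedback with different algorithms. We know of no other proof of either theorem of KMHS.

For linear rewards, Soare et al. (2014) and Kuroki et al. (2020b) analyze static allocations by comparing the gap with a multiple of the largest confidence width. Our proof follows that pattern. The step that carries it over to truncated density estimates, with the stopping rule unchanged, is Lemma 2.

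Several other ingredients are known, and we prove them for completeness.

- Lemma 1 and its Gaussian-mixture proof are from Abbasi-Yadkori et al. (2011).
- Lemma 3 is the standard rounding bound for experimental designs (Pukelsheim, 2006, Chapter 12). Related tracking lemmas appear in Garivier and Kaufmann (2016) and Zaki et al. (2020).
- Bounding a logarithm by a linear function is a standard device. Xu et al. (2018) and KMHS use it for large $\lambda$, and we rescale it to cover every $\lambda$.
- The bound for a single running average in Lemma 4 is a classical line-crossing inequality (see Howard et al., 2020).
- The deterministic argument in Appendix E follows KMHS, and adapts the usual analysis of greedy peeling (Charikar, 2000; Khuller and Saha, 2009).

## B. Technical lemmas for Theorem 1

Ville's inequality (Ville, 1939) states that a nonnegative supermartingale with $W_0=1$ satisfies $\Pr[\exists t: W_t\ge c]\le1/c$ for every $c>0$. If each $h_i$ is determined before $r_i$ is observed, the definition of the noise level shows that

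$$W_t=\exp\sum_{i\le t}\left(h_i\eta_i-\frac{\sigma^2h_i^2}{2}\right) \tag{4}$$

is such a supermartingale. We let the queries of DS-Lin continue after it stops, so that all quantities are defined for every $t$.

**Lemma 1.** *The event $\mathcal E=\{\|w-\widetilde w_t\|_{A_t}\le C_t\text{ for all }t\}$ has probability at least $1-\delta$.*

*Proof.* Let $\xi_t=\sum_{i\le t}\eta_ix_i$. Take $h_i=\theta^\top x_i/\sigma$ in (4), and average over $\theta\sim\mathcal N(0,\lambda^{-1}I)$. By Tonelli's theorem, the average is again a nonnegative supermartingale starting at $1$. Completing the square, it equals

$$\left(\frac\lambda{2\pi}\right)^{m/2}\int\exp\left(\frac{\theta^\top\xi_t}\sigma-\frac{\theta^\top A_t\theta}2\right)d\theta=\sqrt{\frac{\lambda^m}{\det A_t}}\,\exp\frac{\|\xi_t\|^2_{A_t^{-1}}}{2\sigma^2}.$$

With probability at least $1-\delta$ this stays below $1/\delta$, which gives $\|\xi_t\|_{A_t^{-1}}\le C_t-\sqrt\lambda L$ for all $t$. Since $A_t(w-\widetilde w_t)=\lambda w-\xi_t$ and $A_t\succeq\lambda I$,

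$$\|w-\widetilde w_t\|_{A_t}=\|\lambda w-\xi_t\|_{A_t^{-1}}\le\sqrt\lambda L+\|\xi_t\|_{A_t^{-1}}\le C_t.\qquad∎$$

**Lemma 2.** *On $\mathcal E$, for all $t$ and all $S,S'\subseteq V$,*

$$(y_S-y_{S'})^\top(w-\widehat w_t)\ \le\ C_t\|y_{S'}\|_{A_t^{-1}}+\frac{C_tM_t}2\ \le\ C_tM_t.$$

*Proof.* Because $w>0$, truncation at zero moves each coordinate of $\widetilde w_t$ toward that of $w$ without passing it. So $w-\widehat w_t=D(w-\widetilde w_t)$ for a diagonal matrix $D$ with entries in $[0,1]$.

By (1), the vector $z=Dy_S+(I-D)y_{S'}$ lies in $[0,1/2]^E$. The left-hand side of the claim equals $(z-y_{S'})^\top(w-\widetilde w_t)$. By Cauchy–Schwarz, this is at most $C_t\bigl(\|z\|_{A_t^{-1}}+\|y_{S'}\|_{A_t^{-1}}\bigr)$. Every vector in $[0,1/2]^E$ has $A_t^{-1}$-norm at most $M_t/2$, which gives both inequalities. ∎

**Lemma 3.** *For all $t$ and all $S\in\mathrm{supp}(p)$, we have $(t-N)p(S)\le T_t(S)\le tp(S)+1$. Consequently, $(t-N)M_t^2\le\rho$.*

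*Proof.* Let $u=\min_{S\in\mathrm{supp}(p)}T_t(S)/p(S)$. Just before its latest query, a set had the smallest ratio, and the smallest ratio never decreases. Hence $up(S)\le T_t(S)\le up(S)+1$, and this also holds for sets not yet queried. Summing over $S$ gives $u\le t\le u+N$, which proves the first claim.

The second claim is trivial for $t\le N$. For $t>N$, invert $A_t\succeq(t-N)\Lambda_p$. ∎

## C. Proof of Theorem 1

Assume that $\mathcal E$ occurs.

**Correctness.** Suppose (2) holds and $\widehat S_t\ne S^*$. Lemma 2 and $M_t\le Z_t/\alpha$ give

$$f_w(S^*)-f_w(\widehat S_t)\le-\widehat\Delta_t+C_t\|y_{\widehat S_t}\|_{A_t^{-1}}+\frac{C_tZ_t}{2\alpha}\le\epsilon .$$

**Number of queries.** At every round,

$$\widehat\Delta_t\ \ge\ \min_{S\ne S^*}(y_{S^*}-y_S)^\top\widehat w_t\ \ge\ \Delta_{\min}-C_tM_t. \tag{5}$$

The first inequality is an equality if $\widehat S_t=S^*$. Otherwise the minimum is at most $0\le\widehat\Delta_t$. The second inequality is Lemma 2.

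Suppose (2) fails at round $t$. Its right-hand side is at most $(\frac12+\frac78)C_tM_t$, so (5) gives $\Delta_{\min}+\epsilon<\frac{19}8C_tM_t$. Square this, and use Lemma 3 and $(19/8)^2<23/4$, to get

$$4(t-N)<KC_t^2 .$$

Since $\operatorname{tr}A_t\le m(\lambda+t)$, the AM–GM inequality gives $\det A_t\le(\lambda+t)^m$. Bounding $C_t^2$ by twice the sum of the squares of its two terms, we obtain

$$2(t-N)<K\left(2\sigma^2\log\frac1\delta+\lambda L^2\right)+Km\sigma^2\log\left(1+\frac t\lambda\right). \tag{6}$$

Put $\mu=\max\{\lambda,Km\sigma^2\}$. Then $1+t/\lambda\le(\mu/\lambda)(1+t/\mu)\le(\mu/\lambda)e^{t/\mu}$. So the last term of (6) is at most $Km\sigma^2\log(\mu/\lambda)+t$, and therefore

$$t<B:=2N+K\left(2\sigma^2\log\frac1\delta+\lambda L^2+m\sigma^2\log\frac\mu\lambda\right).$$

Thus (2) holds at round $\lceil B\rceil>m$. Hence $\tau\le B+1$, which is (3). ∎

## D. Technical lemma for Theorem 2

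**Lemma 4.** *Let $\sigma^2=dR^2$. With probability at least $1-4m\exp(-k_1\epsilon^2/(2\sigma^2))$, we have $|\widehat{\deg}_t(v)-\deg_{U_t}(v)|\le\epsilon$ for every phase $t$ and every $v\in U_t$.*

*Proof.* Give a query the label $(v,j)$ if it is made for $v$ while the star of $v$ has exactly $j\ge1$ edges. The label is known before the query is answered. The number of possible labels is the sum of the degrees in $G$, namely $2m$. Stars only shrink, so every estimate of a nonempty star is the mean of the first $k$ observations with one label, for some $k\ge k_1$.

Fix a label and a sign $s\in\{-1,1\}$. In (4), take $h_i=s\epsilon/\sigma^2$ on queries with that label and $h_i=0$ on all others. Suppose that for some $k\ge k_1$, the mean of the first $k$ such observations errs by more than $\epsilon$ in direction $s$. At that moment, (4) exceeds

$$\exp\left(\frac{k\epsilon^2}{\sigma^2}-\frac{k\epsilon^2}{2\sigma^2}\right)\ge\exp\frac{k_1\epsilon^2}{2\sigma^2}.$$

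Apply Ville's inequality and sum over the $4m$ choices of label and sign. ∎

## E. Proof of Theorem 2

Phase $t$ makes at most $(n-t+1)k_t\le\frac{T-T_0}{\ell(n-t)}+n-t+2$ queries. The total is at most $T-T_0+\sum_{i=3}^{n+1}i\le T$.

Assume the event of Lemma 4. Then $|\widehat f(U_t)-f_w(U_t)|\le\epsilon/2$ in every phase.

We have $|S^*|\ge2$, and deleting a vertex of $S^*$ cannot raise its density. Hence $\deg_{S^*}(v)\ge f_w(S^*)$ for all $v\in S^*$. Only one vertex survives all phases, so there is a first phase $t$ that deletes some $v\in S^*$. In that phase $U_t\supseteq S^*$, and $v$ has the smallest estimated degree. Therefore

$$f_w(S_{\tt OUT})\ge\widehat f(U_t)-\frac\epsilon2\ge\frac{\widehat{\deg}_t(v)}2-\frac\epsilon2\ge\frac{\deg_{U_t}(v)}2-\epsilon\ge\frac{f_w(S^*)}2-\epsilon.\qquad∎$$

## F. Necessity of the conventions in Theorem 1

The proofs above do not use this appendix. It shows that none of the three conventions listed in the introduction can be removed.

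### F.1 The start-up cost and the dependence on $\lambda$

Let $G$ consist of two disjoint edges $e_1,e_2$ and isolated vertices $u_1,\dots,u_{N-1}$, where $N\ge2$. Take $w=(2,1)$, zero noise, $R=\sigma=1$, $L=3$, and $\epsilon=1/2$. Let $p$ give mass $1/2$ to $e_1\cup\{u_1\}$ and divide the rest equally among the sets $e_2\cup\{u_j\}$.

Then $m=2$, $d=1$, $\rho=4$, and $\Delta_{\min}=1/4$, whatever the value of $N$. The matrix $A_t$ is diagonal and $0\le\widehat w_t\le w$, so $\widehat\Delta_t\le1$. Hence (2) requires $C_tM_t\le3$.

*The start-up cost.* Break ties so that the first $N-1$ queries avoid $e_1$. For $t<N$ we have $M_t\ge\lambda^{-1/2}$ and $C_t>3\sqrt\lambda$. Thus $\tau\ge N$ for every $\lambda$, while neither printed bound depends on $N$.

*The dependence on $\lambda$.* Fix $N$ and $\delta$, and let $\lambda\to0$, which is permitted in regime (ii). For each fixed $t\ge1$ we have $\det A_t/\lambda^2\ge1+1/\lambda$, so $C_t\to\infty$. Also $M_t\ge(t+\lambda)^{-1/2}$. Thus $\tau\to\infty$, while the second printed bound does not depend on $\lambda$.

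### F.2 The noise assumption

Proposition 1 of KMHS applies the confidence ellipsoid with $\sigma=\sqrt dR$. This noise level does not follow from independent $R$-sub-Gaussian edge weights, because an induced subgraph can have many more than $d$ edges. We show that under the edgewise assumption alone, DS-Lin with this $\sigma$ can err with probability greater than $\delta$.

Let $G$ be a matching $e_1,\dots,e_m$ with $m=24000$ and independent Gaussian edge weights of variance $1$. Then $d=R=1$. Run DS-Lin with $\sigma=1$, $\epsilon=1/4$, $L=6\sqrt m$, and any fixed $\lambda$.

Let $p$ give mass $q=1/(4m^2)$ to $V$. Divide the rest equally among the sets $e_j\cup\{u\}$ for $j\ge2$, where $u$ is an end of $e_1$. The query vectors form a basis, and expanding $x\in[-1,1]^E$ in it gives

$$\|x\|^2_{\Lambda_p^{-1}}=\frac{x(e_1)^2}q+\frac{m-1}{1-q}\sum_{j\ge2}\bigl(x(e_j)-x(e_1)\bigr)^2\le\frac2q.$$

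Thus $\rho\le2/q$.

Let $\delta\to0$. If we use $\widehat\Delta_t\ge0$ in place of (5), the argument of Appendix C proves (3) on every sample path, with $\Delta_{\min}$ replaced by $0$. So the algorithm stops by a deterministic time $t_0\le(1472/q)\log(1/\delta)+O(1)$. By Lemma 3, the first $t_0$ rounds query $V$ at most $1472\log(1/\delta)+O(1)$ times.

Compare the mean vectors $w=(1,3,1,\dots,1)$ and $w'=(5,3,1,\dots,1)$. The vertex set $e_1$ is not $\epsilon$-optimal for $w$, and it is the only $\epsilon$-optimal set for $w'$. Let $P$ and $P'$ be the corresponding laws of the first $t_0$ observations. Only queries to $V$ distinguish them, and each contributes $4^2/(2m)$ to the Kullback–Leibler divergence. Hence

$$\mathrm{KL}(P\|P')\le\tfrac12\log(1/\delta)+O(1).$$

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $F$. Take $F$ to be the event that the output is $e_1$. One of the two error probabilities is then $\Omega(\sqrt\delta)$, which exceeds $\delta$ for small $\delta$.

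Under the edgewise assumption, a valid choice is $\sigma^2=R^2\max_{S\in\mathrm{supp}(p)}\|\chi_S\|_1$. Theorem 1 applies to that choice as stated.
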